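# Optimization Over Orthogonal Matrices in a Single Chart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chok and Vasil optimize over rotation matrices by running gradient flow on the latent variable of the Cayley transform. We ask whether this flow, or gradient flow in any other fixed chart of $SO(n)$, finds the rotation closest to almost every given matrix. We prove that such a chart exists if and only if $n\le 3$. In these dimensions, the Cayley flow from the identity converges at the rate $\mathcal O(1/T)$. For $n\ge4$, every chart and every starting point fail on an open set of problems, even among problems with condition number arbitrarily close to one. The Cayley flow can miss the solution by nearly a half-turn. Topology alone does not force this failure, since Riemannian gradient flow succeeds without leaving the Cayley chart. The obstruction is the Weyl curvature of $SO(n)$.

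**Keywords:** Constrained Optimization, Orthogonal Matrix, Cayley Transform, Gradient Flow, Weyl Curvature

## 1. Introduction

Rotation matrices are the unknowns in attitude estimation (Wahba, 1965), factor analysis (Schönemann, 1966), recurrent networks (Helfrich et al., 2018), and the fine-tuning of generative models (Qiu et al., 2023). This paper concerns the most basic problem of this kind, the Procrustes problem
$$
f_A^*=\min_{Q\in SO(n)} f_A(Q),\qquad\text{where}\quad f_A(Q)=-\operatorname{tr}(A^TQ),\quad A\in\mathbb R^{n\times n}. \tag{1}
$$
Up to a constant, $f_A(Q)=\frac12\|Q-A\|_F^2$, so (1) is projection onto $SO(n)$.

Chok and Vasil (2025) remove constraints by writing the unknown in terms of a latent variable and descending in that variable. On the probability simplex, they prove that the resulting flow minimizes every smooth convex function at the rate $\log(n)/T$. They then apply the construction to orthogonal matrices through the Cayley transform, without a convergence theorem.

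There is reason to expect one, at least for (1). The problem has no spurious local minima, a change of coordinates creates none, and the Cayley transform misses only a null set of rotations. We show that the expected theorem holds for $n\le3$ and is false for $n\geq 4$, where no other choice of coordinates can rescue it.

Section 2 reviews earlier work, and Section 3 states the main result. Sections 4 and 5 prove its positive and negative parts. Section 6 shows how large the error of the Cayley flow can be, and Section 7 gives consequences for gradient descent and block-diagonal parametrizations.

## 2. Previous Works

*Riemannian gradient flow* for (1) is well understood. Its critical points and dynamics were studied by Frankel (1965) and Brockett (1989). It can be integrated explicitly, and it becomes linear in Cayley coordinates centered at a critical point (Dynnikov and Veselov, 1997; Gómez-Tato et al., 2011). We use this linearization throughout.

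*Latent-variable methods* use Euclidean gradients in a parametrization. Lezcano-Casado (2019) observes that this amounts to a change of metric, discusses the difficulties where the parametrization degenerates, and proposes re-centering it. Levin et al. (2025) characterize when a parametrization preserves local minima and stationary points. Every chart preserves both, so the failure studied here is invisible to such criteria.

*The singular set of the Cayley transform* consists of the rotations with eigenvalue $-1$. Convergence is known to be slow near it, and the usual remedy is to choose or update the center of the chart (Helfrich et al., 2018; Kume and Yamada, 2024; Biborski, 2026).

*Topological obstructions* exclude global coordinates on $SO(3)$ (Stuelpnagel, 1964; Zhou et al., 2019) and globally attracting equilibria (Bhat and Bernstein, 2000). They force some exceptional cases, but allow these to form a null set. To our knowledge, whether a fixed chart can succeed outside a null set has not been asked before.

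## 3. The Main Result

Let $n\geq2$. Give the space $\mathfrak{so}(n)$ of antisymmetric matrices the inner product $\langle X,Y\rangle=\frac12\operatorname{tr}(X^TY)$, with norm $|X|$. Write $u\wedge v=uv^T-vu^T$, and call such matrices *decomposable*. The matrices $E_{ij}=e_i\wedge e_j$, $i<j$, form an orthonormal basis. Let $g_0$ be the corresponding bi-invariant metric on $SO(n)$.

A *chart* is a smooth diffeomorphism $\varphi$ from a simply connected open subset of $\mathbb R^{n(n-1)/2}$ onto an open subset of $SO(n)$. Its *latent flow* is
$$
\frac{dx}{dt}=-\nabla(f_A\circ\varphi)(x),\qquad Q^t=\varphi(x^t).
$$
A flow *solves* $A$ if $\inf_t f_A(Q^t)=f_A^*$ over its maximal forward interval of existence. Otherwise, it *fails* on $A$. The *Cayley flow* is the latent flow of
$$
\operatorname{Cay}(X)=(I+X)(I-X)^{-1},\qquad X\in\mathfrak{so}(n),
$$
started at $X^0=0$. For $\varepsilon>0$, let $\mathcal M_\varepsilon$ be the open set of matrices with positive determinant and all singular values in $(1,1+\varepsilon)$.

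**Theorem 1.**

*(a) For $n\le3$, the Cayley flow solves almost every $A$.*

*(b) For $n\ge4$, every $\varepsilon>0$, every chart, and every starting point, the latent flow fails on a non-empty open subset of $\mathcal M_\varepsilon$.*

Part (b) follows from a statement about arbitrary metrics.

**Theorem 2.** *Let $n\ge4$, let $g$ be a smooth Riemannian metric on a simply connected open set $\mathcal U\subset SO(n)$, and let $Q^0\in\mathcal U$. Suppose that the $g$-gradient flow from $Q^0$ solves a dense subset of some $\mathcal M_\varepsilon$. Then at $Q^0$, the metrics $g$ and $g_0$ are proportional and have the same Weyl tensor of type $(1,3)$.*

### 3.1 Motivating Derivation

The gradient flow of $f_A$ in a metric $g$ has the form
$$
\frac{dQ}{dt}=Q\,G(Q)\big[Q^TA-A^TQ\big], \tag{2}
$$
where $G(Q)$ is a symmetric positive definite operator on $\mathfrak{so}(n)$. The metric $g_0$ gives $G=\mathrm{Id}$. The Cayley chart gives $G(Q)E=4PEP$ with $P=(2I+Q+Q^T)/4$, which is the flow of Chok and Vasil up to a constant learning rate.

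Suppose that $A=VD$, with $V\in SO(n)$ and $D$ symmetric, and write $Q=VU$ with $U=\operatorname{Cay}(Z)$. The $g_0$-flow is $\dot U=D-UDU$. Since $Z=I-2(I+U)^{-1}$, it becomes
$$
\frac{dZ}{dt}=\tfrac12\big[(I-Z)D(I-Z)-(I+Z)D(I+Z)\big]=-(DZ+ZD). \tag{3}
$$

Now suppose that the solution is about a half-turn away from the start. The flow can approach it by turning in either direction, but a single chart accommodates at most one of the two routes. The flow must therefore choose its direction according to the solution alone, whatever the singular values of $A$ may be. We will expand this requirement around (3) and find that it determines the Weyl tensor.

### 3.2 On the Assumptions

Theorem 1(b) covers the Cayley transform with any fixed center, composed with any diffeomorphism of the latent space. By Theorem 2, it also covers any smooth positive learning rate that depends on the position.

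It does not cover methods that change charts, or many-to-one parametrizations. This restriction is necessary. If $Q$ is parametrized as the polar factor of an invertible matrix, then the latent flow from $I$ is the $g_0$-flow up to a constant rate.

### 3.3 Connections to Previous Methods

Table 1 compares the three kinds of flow. Its first row is Theorem 5 below.

| Flow | $n\le3$ | $n\ge4$ |
|---|---|---|
| Riemannian, from $I$, on the image of $\operatorname{Cay}$ | yes | yes |
| Cayley | yes | no |
| Best chart and starting point | yes | no |

*Table 1: Whether almost every Procrustes problem is solved.*

## 4. Convergence Proof

In this section, $F=f_A\circ\operatorname{Cay}-f_A^*$.

**Theorem 3.** *Let $n\le3$, and suppose that (1) has a solution $\operatorname{Cay}(X_*)$. Then the Cayley flow satisfies*
$$
F(X^T)\le\frac{|X_*|^2}{2T}.
$$
*Let $M=\max f_A-\min f_A$ over $SO(n)$. If $\eta>0$ and $4\eta M\le1$, then the iteration $X^{t+1}=X^t-\eta\nabla F(X^t)$ from $X^0=0$ satisfies $F(X^T)\le|X_*|^2/(\eta T)$.*

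**Proof.** Let $x$ be the vector of coordinates of $X$, and put $q=(1,x)/\sqrt{1+|x|^2}$. The entries of $\operatorname{Cay}(X)$ are quadratic forms in $q$. For $n=3$, this is the quaternion representation (Horn, 1987). Hence $F=q^TLq$, where $L$ is positive semidefinite, has norm $M$, and annihilates $(1,x_*)$. If $B$ is the lower right block of $L$, then
$$
F=\frac{(x-x_*)^TB(x-x_*)}{1+|x|^2},\qquad \nabla F\cdot(x-x_*)=2F\,\frac{1+x\cdot x_*}{1+|x|^2}.
$$
On the ball $|x-x_*|^2\le|x_*|^2+1$, we have $2(1+x\cdot x_*)\ge1+|x|^2$, and so
$$
\nabla F\cdot(x-x_*)\ge F. \tag{4}
$$
The flow starts inside this ball, where $\frac{d}{dt}|x-x_*|^2\le-2F$. It therefore stays there. Integrating, and using that $F$ decreases, gives the first bound.

Along a unit-speed line in $x$, direct differentiation gives $|q'|\le1$ and $|q''|\le2/\sqrt3$. Thus $|\nabla F|^2\le4|Lq|^2\le4MF$, and $\nabla F$ is $5M$-Lipschitz. The iteration therefore decreases $F$, and (4) gives inductively
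$$
|x^{t+1}-x_*|^2\le|x^t-x_*|^2-(2\eta-4\eta^2M)F(x^t)\le|x^t-x_*|^2-\eta F(x^t).
$$
Summing gives the second bound. ∎

For almost every $A$, the solution $Q_*$ of (1) is unique. Multiplying $A$ on the left by a rotation does the same to $Q_*$ and preserves Lebesgue measure. Since the singular set has Haar measure zero, $Q_*$ avoids it for almost every $A$. This proves Theorem 1(a).

When $\det A>0$, the solution is given by the polar decomposition $A=Q_*S$, and
$$
f_A(Q)-f_A^*=\operatorname{tr}\big(S(I-Q_*^TQ)\big)=\tfrac12\|(Q-Q_*)S^{1/2}\|_F^2. \tag{5}
$$
In higher dimensions, this yields a rate for solutions near the start, regardless of conditioning.

**Theorem 4.** *For any $n$, suppose that $\det A>0$ and $Q_*=\operatorname{Cay}(X_*)$ with $|X_*|<2$. Then the Cayley flow satisfies*
$$
F(X^T)\le\frac{|X_*|^2}{2(2-|X_*|)T}.
$$

**Proof.** Put $R=(I-X)^{-1}$, $\Delta=X-X_*$, and $W=\Delta(I-X_*)^{-1}S^{1/2}$. We have $R^TR=RR^T=(R+R^T)/2$. By (5) and the resolvent identity,
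$$
F=2\|RW\|_F^2=2\|R^TW\|_F^2=2\operatorname{tr}(W^TRW).
$$
The operator norm of $\Delta$ is at most $|\Delta|$, so
$$
\langle\nabla F,\Delta\rangle=2F+2\operatorname{tr}(W^TR\Delta RW)\ge(2-|\Delta|)F.
$$
Hence $|\Delta|$ never increases, and $\frac{d}{dt}|\Delta|^2\le-2(2-|X_*|)F$. Integrate as before. ∎

The next result, a consequence of the known integration of the $g_0$-flow, shows that the Cayley chart is large enough in every dimension.

**Theorem 5.** *For every $A$, the $g_0$-flow from $I$ satisfies $\det(I+Q^t)\ne0$ at all times. It solves almost every $A$.*

**Proof.** Let $\dot Y_1=A^TQY_1$ with $Y_1(0)=I$, and put $Y_2=QY_1$. Then $\dot Y_1=A^TY_2$ and $\dot Y_2=AY_1$, so
$$
(I+Q^t)Y_1(t)=\begin{pmatrix}I&I\end{pmatrix}\exp\left[t\begin{pmatrix}0&A^T\\A&0\end{pmatrix}\right]\begin{pmatrix}I\\I\end{pmatrix}.
$$
The right side is positive definite, which proves the first claim.

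For almost every $A$, we have $\det(I+Q_*)\neq0$ and $A=Q_*D$ with $D$ symmetric. The eigenvalues of $D$ are the singular values of $A$, which are distinct, with the smallest possibly negated. Any two of them have a positive sum, so (3) with $V=Q_*$ gives $Z\to0$. ∎

## 5. Non-Convergence Proof

A left translation preserves $g_0$ and $\mathcal M_\varepsilon$, so we take $Q^0=I$.

### 5.1 Trapping

Let $\mathrm{Spin}(n)\to SO(n)$ be the double cover. We use the normalized spin character $\chi$, which is the scalar part in the Clifford algebra. It is real analytic, and for a lift $\tilde Q$ of $Q$,
$$
\chi(1)=1,\qquad\chi(-\tilde Q)=-\chi(\tilde Q),\qquad\chi(\tilde Q)^2=\det\frac{I+Q}{2}.
$$
The preimage of $\mathcal U$ is the disjoint union of two open sets $\pm\tilde{\mathcal U}$, with $1\in\tilde{\mathcal U}$. We lift trajectories to $\tilde{\mathcal U}$. Let $\gamma(A)$ be twice the sum of the two smallest singular values of $A$.

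**Lemma 6.** *Let $\det A>0$, and suppose that $f_A(Q^T)<f_A^*+\gamma(A)$. Then one lift $\tilde Q_*$ of $Q_*$ satisfies $\chi(\tilde Q_*^{-1}\tilde Q^t)>0$ for all $t\ge T$. If this lift lies outside the closure of $\tilde{\mathcal U}$, then the flow fails on a neighborhood of $A$.*

We say that the flow *selects* this lift.

**Proof.** If $\chi(\tilde Q_*^{-1}\tilde Q)=0$, then $Q_*^TQ$ has eigenvalue $-1$ with multiplicity at least two. The symmetric part of $I-Q_*^TQ$ then dominates twice a rank-two projector, and (5) gives $f_A(Q)-f_A^*\ge\gamma(A)$. Since $f_A$ does not increase, $\chi(\tilde Q_*^{-1}\tilde Q^t)$ keeps its sign after time $T$.

If the flow solves $A$, then $Q^t\to Q_*$. As $\chi(-1)=-1$, the lifted trajectory tends to the selected lift, which must lie in the closure of $\tilde{\mathcal U}$. Finally, $Q^T$, $Q_*$, and $\gamma$ depend continuously on $A$, so all the conditions are open. ∎

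For the rest of this section, we assume the hypotheses of Theorem 2.

### 5.2 The Dividing Hypersurface

Fix $a^0\in\mathbb R^n$ with $1<-a^0_1<-a^0_2<a^0_3<\dots<a^0_n<1+\varepsilon$. For $a$ near $a^0$ and small $p\in\mathfrak{so}(n)$, consider
$$
A(p,a)=\operatorname{Cay}(p)\operatorname{diag}(a)\in\mathcal M_\varepsilon.
$$
Its solution is $Q_*=\operatorname{Cay}(p)J$, where $J=\operatorname{diag}(-1,-1,1,\dots,1)$. The solution does not depend on $a$.

Use the coordinates $Q=\operatorname{Cay}(p)\operatorname{Cay}(Z)$, in which the flow starts at $Z=-p$. The point $Z=0$ is critical, with value $f_A^*+\gamma(A)$. Define
$$
HE_{ij}=h_{ij}E_{ij},\qquad h_{ij}=a_i+a_j,\qquad\lambda=-h_{12}.
$$
Then $\lambda>0$, and all the other $h_{ij}$ are positive. We use Greek letters for index pairs. By (2) and (3), the flow is
$$
\frac{dZ}{dt}=-T_Z^{-1}G(Q)\,T_Z\,HZ,\qquad\text{where}\quad T_ZE=(I+Z)^{-1}E(I-Z)^{-1}. \tag{6}
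$$
By Sylvester's law of inertia, $Z=0$ is a hyperbolic equilibrium with one unstable direction.

We use the standard local theory of such equilibria (see, e.g., Chicone, 2006). The local stable manifold is a smooth hypersurface that depends smoothly on the parameters, and trajectories on it satisfy $|Z^t|\le C|Z^0|$. Nearby trajectories on its two sides leave along the two branches of the unstable manifold, locally uniformly in the parameters.

**Lemma 7.** *Near $p=0$, the set of $p$ for which the start lies on the local stable manifold is a smooth hypersurface $\mathcal W$. It does not depend on $a$, for $a$ near $a^0$.*

**Proof.** Write the stable manifold as $\psi(Z;p,a)=0$ with $d_Z\psi\ne0$, and put $\sigma(p,a)=\psi(-p;p,a)$. Since $\psi(0;p,a)=0$, we have $d_p\sigma=-d_Z\psi\ne0$ at $p=0$.

We first show that the sign of $\sigma$ determines the selected lift. The matrix $\frac12(I-Z)(J+\operatorname{Cay}Z)$ has the first two columns of $Z$ and the remaining columns of $I$, so its determinant is $Z_{12}^2$. By analyticity, a lift $\tilde Q_*$ depending continuously on $p$ alone satisfies
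$$
\chi(\tilde Q_*^{-1}\tilde Q)=\frac{Z_{12}}{\sqrt{\det(I-Z)}}.
$$
An unstable eigenvector $\xi$ satisfies $\langle\xi,H\xi\rangle<0$, so $\xi_{12}\ne0$. The two unstable branches therefore carry opposite signs of $Z_{12}$, and $f_A<f_A^*+\gamma(A)$ on both. Hence, near $(0,a^0)$, opposite signs of $\sigma$ select opposite lifts.

Suppose that $\sigma(p,a)>0>\sigma(p,a')$. Then two problems $Q_*S$ and $Q_*S'$ with the same solution select opposite lifts. This persists when $Q_*$ is perturbed, so we may assume that $Q_*$ avoids the boundary of $\mathcal U$, which is nowhere dense. At most one of its lifts then lies in the closure of $\tilde{\mathcal U}$. Lemma 6 gives an open set of failures in $\mathcal M_\varepsilon$, a contradiction.

Thus $\sigma(p,\cdot)$ never changes sign, and $d_a\sigma=0$ wherever $\sigma=0$. Solving $\sigma=0$ for one coordinate of $p$ gives a function whose derivative in $a$ vanishes. ∎

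### 5.3 Expansion of the Metric

The hypotheses are preserved by conjugation with a rotation. Hence any conclusion about $E_{12}$ holds for every unit decomposable matrix.

**Lemma 8.** *$G(I)$ is a multiple of the identity.*

**Proof.** Write $G=G(I)$. The tangent space of $\mathcal W$ at $0$ is the stable subspace of $-GH$. Its normal $\nu$ is independent of $a$ and satisfies $HG\nu=m(a)\nu$ with $m(a)<0$. That is,
$$
h_\alpha(a)\,(G\nu)_\alpha=m(a)\,\nu_\alpha\qquad\text{for all }\alpha.
$$
If $\nu_\alpha\ne0$, then $m$ is a constant multiple of $h_\alpha$. No two of the linear forms $h_\alpha$ are proportional, so $\nu$ is a multiple of a single $E_\alpha$. The other equations show that $E_\alpha$ is an eigenvector of $G$, and $m<0$ forces $\alpha=12$.

Thus every unit decomposable matrix is an eigenvector of $G$. These matrices form a connected spanning set, so $G$ is scalar. ∎

**Lemma 9.** *Suppose that $G(\operatorname{Cay}x)=\mathrm{Id}+K(x)+\mathcal O(|x|^{k+1})$, where $K$ is a homogeneous polynomial of degree $k\ge1$. Then every non-zero decomposable matrix orthogonal to $x$ is an eigenvector of $K(x)$.*

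**Proof.** Take a small $p\in\mathcal W$, and let $p'=p-p_{12}E_{12}$. The trajectory satisfies $Z=\mathcal O(|p|)$ at all times, and $Q=\operatorname{Cay}(p+Z+\mathcal O(|p|^2))$. So (6) reads
$$
\frac{dZ}{dt}=-HZ+r(t),\qquad r=-K(p+Z)HZ+\mathcal O(|p|^{k+2}).
$$
Since the unstable component stays bounded,
$$
Z_{12}(t)=-\int_t^\infty e^{-\lambda(s-t)}r_{12}(s)\,ds=\mathcal O(|p|^{k+1}).
$$
Variation of constants in the stable components then gives $Z(t)=-e^{-tH}p'+\mathcal O(|p|^{k+1})$, uniformly in $t$. Substituting this into $r$, and using $Z_{12}(0)=-p_{12}$, we find that $\mathcal W$ is a graph $p_{12}=\mathcal I(p',a)+\mathcal O(|p'|^{k+2})$, where
$$
\mathcal I(p',a)=\int_0^\infty e^{-\lambda t}\big\langle E_{12},\,K(p'-e^{-tH}p')\,He^{-tH}p'\big\rangle\,dt.
$$
This is a displacement integral of the kind used by Melnikov (1963). It is homogeneous of degree $k+1$ in $p'$. By Lemma 7, it does not depend on $a$.

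Expanding the polynomial $K$ and integrating,
$$
\mathcal I(p',a)=\sum_{\beta\ne12}p_\beta\,\langle E_{12},K(p')E_\beta\rangle\frac{h_\beta}{\lambda+h_\beta}+\mathcal R. \tag{7}
$$
Here $\mathcal R$ is a linear combination, with coefficients independent of $a$, of the functions
$$
\frac{h_\beta}{\lambda+h_\beta+h_{\alpha_1}+\dots+h_{\alpha_\ell}},\qquad1\le \ell\le k.
$$
For fixed $p'$, the right side of (7) is a rational function of $a$. It is constant on an open set, so it has no poles.

The denominators in the first sum are $a_j-a_2$, $a_j-a_1$, and $a_i+a_j-a_1-a_2$, with distinct $i,j\ge3$. No two are proportional, and the coefficients of each sum to zero. The coefficients of a denominator in $\mathcal R$ sum to $2\ell$, and those of $h_\beta$ sum to $2$. Hence nothing can cancel a pole along $\lambda+h_\beta=0$, and
$$
p_\beta\,\langle E_{12},K(p')E_\beta\rangle=0\qquad\text{for all }p'\perp E_{12}\text{ and }\beta\ne12.
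$$
By continuity, the factor $p_\beta$ can be dropped. Since $K(p')$ is symmetric, $E_{12}$ is one of its eigenvectors. ∎

**Remark 10.** For the Cayley flow, after dividing $G$ by four, $k=2$ and $K(x)E=x^2E+Ex^2$. When $x_{12}=0$,
$$
\langle E_{12},K(x)E_{13}\rangle=\sum_{j\ge4}x_{3j}x_{j2}.
$$
This is where a fourth dimension first causes trouble.

**Lemma 11.** *In Lemma 9, if $k=1$, then $K(x)=c(x)\,\mathrm{Id}$. If $k=2$, then $K(x)=c(x)\,\mathrm{Id}+\mu\,x\otimes x$ for a constant $\mu$. In both cases, $c$ is a homogeneous polynomial of degree $k$.*

**Proof.** Fix $x\ne0$, and note that $\langle u\wedge v,x\rangle=u^Txv$. For $u\ne0$, the space $\{u\wedge v:u^Txv=0\}$ is non-zero and consists of eigenvectors of $K(x)$. They share one eigenvalue $c_u$, and $c_u=c_v$ whenever $u^Txv=0$. For any $u,u'$, some $v\ne0$ satisfies $u^Txv=u'^Txv=0$. Hence $c_u=c(x)$ is independent of $u$.

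These spaces span $x^\perp$. Indeed, if $y$ is orthogonal to all of them, then $yu\in\operatorname{span}(xu)$ for every $u$. So $y=Bx$ for a linear map $B$ on the range of $x$ having every non-zero vector as an eigenvector, and $y$ is a multiple of $x$.

By symmetry, $K(x)=c(x)\,\mathrm{Id}+\mu(x)\,x\otimes x$. An off-diagonal entry $\mu(x)x_\alpha x_\beta$ is a homogeneous polynomial of degree $k$. It vanishes where $x_\alpha x_\beta=0$, so it is divisible by $x_\alpha x_\beta$. On a dense set, $\mu$ is therefore zero if $k=1$ and constant if $k=2$. The claims follow by continuity. ∎

### 5.4 Proofs of Theorems 2 and 1(b)

We use the following facts (Besse, 1987, Chapters 1 and 7). The $(1,3)$ Weyl tensor is conformally invariant. An Einstein metric with zero Weyl tensor has constant curvature. The metric $g_0$ is Einstein, and its sectional curvature on an orthonormal pair $X,Y$ is $\frac14|[X,Y]|^2$.

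**Proof of Theorem 2.** Multiplying $g$ by a smooth positive function only changes the speed of its trajectories, so it preserves the hypotheses. By Lemma 8, we may arrange that $G(I)=\mathrm{Id}$. By Lemma 11 with $k=1$, a conformal factor removes the linear term of $G$. By Lemma 11 with $k=2$, a further factor gives
$$
G(\operatorname{Cay}x)=\mathrm{Id}+\mu\,x\otimes x+\mathcal O(|x|^3).
$$
In the coordinates $x$, this says that
$$
g=g_0-4\mu\langle x,dx\rangle^2+\mathcal O(|x|^3).
$$
The two metrics agree to first order at $0$. Their curvature tensors there differ by the usual linear expression in the second derivatives of $-4\mu\langle x,dx\rangle^2$. This perturbation is invariant under every linear isometry of $\mathfrak{so}(n)$, so the difference is a tensor of constant sectional curvature. It has no Weyl part. ∎

**Proof of Theorem 1(b).** The latent flow of a chart is the gradient flow of a flat metric, whose Weyl tensor is zero. For $n\ge4$, we have $[E_{12},E_{34}]=0$ and $[E_{12},E_{13}]\ne0$. So $g_0$ does not have constant curvature, and by homogeneity its Weyl tensor vanishes nowhere. By Theorem 2, the solved problems are not dense in $\mathcal M_\varepsilon$. ∎

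## 6. Extension: The Size of the Error

Theorem 1(b) says nothing about how far from the solution the flow remains. Two rotations are at most $2$ apart in operator norm, and the Cayley flow can come arbitrarily close to this error.

**Theorem 12.** *Let $n\ge4$ and $\varepsilon>0$. There is a non-empty open set of matrices $A$, with $\det A>0$ and $Q_*$ in the image of $\operatorname{Cay}$, for which the Cayley flow satisfies $|X^t|\to\infty$ and*
$$
\|Q^t-Q_*\|_2>2-\varepsilon\qquad\text{for all sufficiently large }t.
$$

Appendix A contains the proof. Unlike those of Theorem 1(b), these matrices are ill-conditioned.

## 7. Applications

### 7.1 Gradient Descent

Small learning rates do not avoid the failure. Since $\|(I-X)^{-1}\|_2\le1$, the gradient of $f_A\circ\operatorname{Cay}$ is globally Lipschitz. For small $\eta$, the objective is therefore non-increasing along the polygon through the iterates of gradient descent. This polygon converges to the Cayley flow on bounded time intervals as $\eta\to0$.

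After time $T$, the proof of Lemma 6 uses only that the path is continuous and that the objective does not increase. Hence, on each failing matrix constructed above, Cayley gradient descent fails for every sufficiently small constant learning rate.

### 7.2 Block-Diagonal Parametrizations

Qiu et al. (2023) use block-diagonal orthogonal matrices, with Cayley blocks initialized at the identity. Consider (1) over $m$ such blocks of size $b$, where $A$ has independent standard Gaussian entries. The blocks evolve independently.

If $b\le3$, Theorem 1(a) shows that the flow reaches the optimal value almost surely. If $b\ge4$, each block fails with some probability $\pi_b>0$ by Theorem 1(b). The probability of success is then $(1-\pi_b)^m$, which decays exponentially in the number of blocks.

## 8. Conclusion

Gradient flow in a single chart can solve almost every Procrustes problem exactly when $n\le3$, and in those dimensions the Cayley flow does so at an explicit rate. In higher dimensions, success requires the metric to reproduce the Weyl curvature of the group at the starting point, which no flat metric can do.

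Three questions remain open. We have not estimated the probabilities $\pi_b$. Our obstruction does not apply to the matrix exponential on all of $\mathfrak{so}(n)$, which is not injective. We also do not know whether Theorem 4 has a dimension-free analogue with $|X_*|$ replaced by the operator norm in its hypothesis.

## Appendix A. Proof of Theorem 12

We first fit one column of $Q$. This leaves a three-dimensional problem whose coordinates move at unequal rates, so that Theorem 3 no longer applies. Parameters are chosen in the order $\delta,\kappa,\tau,\rho$.

### A.1 Three Dimensions with Unequal Rates

Identify $\mathrm{Spin}(3)$ with the unit quaternions, with basis $b_0=1,b_1,b_2,b_3$. Then $\chi(q_*^{-1}q)=q\cdot q_*$. For small $\delta>0$, let $q_*$ and $w$ be the unit vectors along $b_0-\delta b_1+\delta b_2$ and $\delta b_0+2b_1$. Thus
$$
w\cdot q_*<0\qquad\text{and}\qquad|q_*-b_0|\le2\delta.
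$$
Let $\nu$ be the unit axis of $q_*^{-1}w$, and put $B=\operatorname{Rot}(q_*)\big(\frac\kappa4I+\frac12\nu\nu^T\big)$ with $\kappa>0$. Rodrigues' formula gives
$$
\Phi(q):=f_B(\operatorname{Rot}q)-f_B^*=\operatorname{dist}\big(q,\operatorname{span}\{q_*,w\}\big)^2+\kappa\big(1-(q\cdot q_*)^2\big).
$$
On the unit circle in $\operatorname{span}\{b_0,b_1\}$, the first term vanishes only at $\pm w$. So for small $\kappa$, the minimizers of $\Phi$ on this circle are $\pm w'$ with $w'$ near $w$. They satisfy $w'_0>0$, $w'\cdot q_*<0$, and $\Phi(w')\le\Phi(w)<\kappa$.

Write $q=(1,y)/\sqrt{1+|y|^2}$, and consider
$$
\frac{dy}{dt}=-\operatorname{diag}\Big(1,\frac1{1+\tau^2},\frac1{1+\tau^2}\Big)\nabla_y\Phi,\qquad y^0=0. \tag{8}
$$
When $\tau=\infty$, only $y_1$ moves, and $q\to w'$ by the case $n=2$ of Theorem 3. By continuous dependence, for large finite $\tau$ there is a time $T$ at which
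$$
\Phi(q)<\kappa\qquad\text{and}\qquad q\cdot q_*<0. \tag{9}
$$

### A.2 Realization in the Cayley Flow

Put $X_1=\tau E_{12}$, $Q_1=\operatorname{Cay}(X_1)$, and
$$
A=Q_1\operatorname{diag}(1,\rho B,I_{n-4}).
$$
For small $\rho>0$, we have $\det A>0$ and $\gamma(A)=\rho\kappa$. The flow stays in $\mathfrak{so}(4)$. There, $f_A-f_A^*=F_1+\rho F_2$, where $F_2$ is smooth and independent of $\rho$, and
$$
F_1=\tfrac12|(Q-Q_1)e_1|^2=2\big|(I-X)^{-1}(X-X_1)(I-X_1)^{-1}e_1\big|^2.
$$
The zero set of $F_1$ is the affine space $\mathcal A$ of matrices
$$
X=X_1+(I+X_1)Y(I-X_1),
$$
where $Y$ is antisymmetric and supported on the indices $2,3,4$. Since $YX_1Y=0$, multiplying out gives $(I-X)Q_1(I+Y)=(I+X)(I-Y)$. Hence on $\mathcal A$,
$$
\operatorname{Cay}(X)=Q_1\operatorname{Cay}(Y),\qquad\det(I-X)=(1+\tau^2)\det(I-Y), \tag{10}
$$
and $F_2=\Phi$. The induced metric on $\mathcal A$ is $dY_{34}^2+(1+\tau^2)(dY_{23}^2+dY_{24}^2)$. The gradient flow of $F_2$ within $\mathcal A$, started at $X_1$, is therefore (8).

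When $\rho=0$, the flow moves along $\mathbb RE_{12}$ and converges to $X_1$. Taking $T_0$ large and then $\rho$ small thus makes $X^{T_0}$ as close to $X_1$ as we wish.

Let $u$ be the component of $X-X_1$ normal to $\mathcal A$. Then $F_1$ is a positive definite quadratic form in $u$, with coefficients smooth in $X$. Near the compact trajectory of (8) on $[0,T]$, there are constants $c,C>0$ such that
$$
\frac{d}{dt}|u|\le-c|u|+C\rho.
$$
The tangential velocity is $-\rho\nabla_{\mathcal A}F_2+\mathcal O(|u|^2+\rho|u|)$, with the gradient evaluated at the projection onto $\mathcal A$. Over the interval $[T_0,T_0+T/\rho]$, the error integrates to $\mathcal O(|u(T_0)|^2+\rho)$.

By Grönwall's inequality, the flow follows (8) arbitrarily closely in the slow time $\rho(t-T_0)$, and it ends with $F_1=\mathcal O(\rho^2)$. Let $\tilde Q_*=\tilde Q_1q_*$, where $\chi(\tilde Q_1)>0$. By (9), at time $T_0+T/\rho$,
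$$
f_A-f_A^*<\gamma(A)\qquad\text{and}\qquad\chi(\tilde Q_*^{-1}\tilde Q)<0. \tag{11}
$$

### A.3 Distance from the Solution

For the Cayley chart, $\tilde{\mathcal U}=\{\chi>0\}$. By (10), $\chi(\tilde Q_1q)=q_0/\sqrt{1+\tau^2}$. In particular, $Q_*$ lies in the chart. By (11) and Lemma 6, the rest of the lifted trajectory lies in the compact set
$$
\mathcal T_A=\big\{\tilde Q:\ \chi(\tilde Q)\ge0,\ \ \chi(\tilde Q_*^{-1}\tilde Q)\le0,\ \ f_A(Q)\le f_A^*+\gamma(A)\big\}.
$$
By (5), every limit point of these sets as $\rho\to0$ has the form $\tilde Q_1q$ with $q\in\mathrm{Spin}(3)$ and $q_0\ge0\ge q\cdot q_*$. This forces $|q\cdot q_*|\le|q_*-b_0|\le2\delta$, and so
$$
\|Q-Q_*\|_2=2\sqrt{1-(q\cdot q_*)^2}\ge2\sqrt{1-4\delta^2}.
$$
For small $\delta$ and $\rho$, the distance therefore exceeds $2-\varepsilon$ throughout $\mathcal T_A$. By compactness and continuous dependence, this property and (11) persist under small perturbations of $A$.

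Finally, (3) with $V=Q_*$ shows that every other critical point satisfies $\det(Q+Q_*)=0$, and so has value at least $f_A^*+\gamma(A)$. Any finite limit point of the trajectory would be critical and below this value, hence equal to $Q_*$. But neither lift of $Q_*$ lies in $\mathcal T_A$. Thus $|X^t|\to\infty$. ∎
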